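# Decentralized TD Tracking over Directed Networks and its Memory Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient tracking was brought to decentralized temporal-difference (TD) learning so that a stepsize chosen without regard to the number of agents could deliver any desired accuracy. This paper determines what that goal costs when links are one-way. The agents use $d$ features, and their TD matrices differ by a relative amount $\varepsilon$. We consider all differentiable time-invariant trackers, linear or not, that are stable on directed networks of every size and have relative limiting error $\delta$. The least possible memory per agent is shown to be
$$\Theta\big(d\cdot\min\{d,\ \lceil\log\delta/\log\varepsilon\rceil\}\big).$$
Exact tracking requires at least $d(d+1)/2$ numbers, however small $\varepsilon>0$ is. Below quadratic memory, there is an error floor that no stepsize removes. In contrast, $2d$ numbers give exact tracking if the links are symmetric or the Markov chains are reversible. With quadratic memory, an $\mathcal O(\alpha)$ limiting error for stepsize $\alpha$ is attained under Markovian sampling, uniformly over networks.

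## 1 Introduction

Policy evaluation is the task of predicting the long-run reward of a fixed policy. TD learning with linear function approximation [14, 17] performs it while storing a single vector of $d$ weights. Least-squares TD [2] instead estimates a $d\times d$ matrix. The gap between linear and quadratic memory is a main reason to prefer TD learning when features are plentiful.

When the data are spread over a network, the agents must also communicate. Finite-time bounds for consensus-based TD learning were obtained in [5, 13]. Wang, Lu, Giannakis, Tesauro, and Sun [18] added gradient tracking, aiming at a stepsize and a limiting error that are free of the number of agents. Their stepsize condition still involves the spectral gap, which closes as rings or grids grow. Recent work extends TD tracking to directed graphs [20], also with constants that depend on the graph. The same is true of solvers for sums of linear equations over directed graphs [12]. Agents with different environments have been treated in the presence of a server [21].

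With symmetric links, network-independent stepsizes are available for convex minimization [7] and for monotone operators [15]. With one-way links, particular schemes are known to fail. Saddle-point dynamics can diverge [6], and higher-order consensus loses stability on long directed rings [16]. Such examples leave open whether a better design would succeed. The question behind [18] therefore remains: *can one TD-like rule, with linear memory and one tuning, be arbitrarily accurate on networks of every size?*

We show that on directed networks it cannot, once the TD matrices of the agents may differ. We also find the memory needed for every accuracy, up to a universal constant. The lower bound allows nonlinear updates and unlimited local computation, and it gives each agent exact knowledge of its own environment. To our knowledge, no superlinear memory bound was previously known for this problem.

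The main step is a structural result. In a long stable ring with two kinds of agents, the steady-state response approaches a rational function of their proportions, and *all its poles are real* (Lemma 2). The TD solution has nonreal poles, which arise from the asymmetry of the TD matrices.

The matching algorithms use known components: dynamic average consensus [22], averaging of normal equations [19], and zero-gradient-sum updates [8]. Dimension arguments for smooth protocols go back to [1], and our use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [4]. Related in spirit are the memory bounds for resolvent splittings in [9] and the information requirements of stable price adjustment in [11].

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix, and $\rho(\cdot)$ is the spectral radius. An $N\times N$ matrix acts blockwise on a stack of $N$ vectors.

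## 2 Preliminaries

### 2.1 TD learning with linear function approximation

A fixed policy induces an ergodic finite Markov chain. Let $\gamma\in(0,1)$ be the discount factor, and let the features $\phi(s)$ span $\mathbb R^d$, with $\|\phi(s)\|\le1$. A transition $\zeta=(s,r,s')$ yields
$$A(\zeta)=\phi(s)[\gamma\phi(s')-\phi(s)]^\top,\qquad b(\zeta)=r\phi(s).$$
The stationary means $y=(A,b)$ will be called the *model*. One has $A+A^\top\prec0$, and TD learning seeks the solution of $A\theta+b=0$ [17]. If the chain is reversible, then $A$ is symmetric.

### 2.2 Classes of nearby models

For an invertible $A_0$ and $0<\varepsilon\le1/2$, let
$$\mathcal U_\varepsilon=\{(A,b):\ \|A_0^{-1}A-I\|\le\varepsilon,\ \|b\|<1\}.$$

For $A_0=-I/d$ and $\varepsilon<\gamma$, every member of this class is a policy evaluation problem. To see this, cut the unit sphere into small cells, use the cells as states, and take one point of each cell as its feature vector. Given an orthogonal $Q$, draw a uniform point in the current cell and apply $Q$, restarting from the uniform law with a small probability.

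These chains are ergodic and share a stationary law. Their matrices $dA$ are uniformly close to $\gamma Q^\top-I$. Mixing the kernels mixes the matrices, and the convex hull of the orthogonal matrices is the spectral unit ball. Thus a fine enough partition realizes every required $A$, and signed rewards realize every $b$.

## 3 Multi-agent policy evaluation and trackers

### 3.1 The multi-agent problem

Agent $n\in\{1,\dots,N\}$ has a model $y_n=(A_n,b_n)$. With $Y=(y_1,\dots,y_N)$, the common target is
$$\theta^*(Y)=-\Big(\sum_nA_n\Big)^{-1}\sum_nb_n .$$
In [18] all $A_n$ coincide. They differ when agents have different environments, as in [21], or observe one environment through different feature maps.

A *network* is a doubly stochastic matrix $W$ with a strongly connected directed graph. Set $L=I-W$. In a *directed ring*, agent $n$ hears only agent $n+1$ modulo $N$.

### 3.2 Trackers

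A *tracker with memory $m$* is a pair of maps $(f,c)$, which generates
$$x^n_{t+1}=f\Big(x^n_t,\ \sum_{n'}W_{nn'}x^{n'}_t,\ y_n\Big)\in\mathbb R^m,\qquad \theta^n_t=c(x^n_t).\tag{1}$$
We assume only that $c$ is differentiable, and that $f$ is differentiable in the states and in $b$. The memory includes whatever an agent transmits. On directed rings, (1) is an arbitrary rule based on an agent's state, its neighbor's state, and its own model. Stepsizes and self-weights are part of $f$.

For example, the noiseless form of the algorithm in [18] has state $(\theta,\psi,g)$, so that $m=3d$, and reads
$$\theta^{n}_{t+1}=(W\theta_t)^n+\alpha\psi^n_t,\qquad g^n_{t+1}=A_n\theta^n_{t+1}+b_n,\qquad \psi^n_{t+1}=(W\psi_t)^n+g^n_{t+1}-g^n_t .$$
Under i.i.d. sampling, the means of its iterates obey this same recursion.

Our upper bounds use the following template, whose state is $(z,u)$.

---
**Algorithm 1** Tracking with a choice of local rule

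1. Initialize $z_0$ arbitrarily, and set $u_0=0$.
2. At time $t$, exchange $z_t$ and set $u_{t+1}=u_t-\alpha Lz_t$.
3. Each agent applies the chosen rule:
   - **Cascade** ($m=2dk$). With $z^{n,0}\equiv0$, set $z^{n,i}_{t+1}=z^{n,i-1}_t-A_0^{-1}(A_nz^{n,i-1}_t+b_n)+u^{n,i}_{t+1}$ for $i=1,\dots,k$. Output $z^{n,k}$.
   - **Model** ($m=2d(d+1)$). Set $z^n_{t+1}=y_n+u^n_{t+1}$. Output $c(z^n)$, where $c$ is a smooth Lipschitz map equal to $-A^{-1}b$ on the class of models.
   - **Solve** ($m=2d$). Set $z^n_{t+1}=-A_n^{-1}(b_n+u^n_{t+1})$. Output $z^n$.
---

### 3.3 Fixed points and size-free trackers

Identical agents with model $y$ come to rest in some state $x^\circ(y)$. If their models then change, a tracker should move to the new solution.

**Definition 1.** Fix a class $\mathcal U$ of models and a family of networks. A tracker is *size-free with bias $\delta\in[0,1)$* if there is a continuous map $x^\circ:\mathcal U\to\mathbb R^m$ with $f(x^\circ(y),x^\circ(y),y)=x^\circ(y)$ for which the following holds. For every network in the family, every $y\in\mathcal U$, and every $Y\in\mathcal U^N$, the run $X_t=(x^n_t)_n$ started at $x^n_0=x^\circ(y)$ satisfies:

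- **(P1) Tracking.** For all $n$ and $t\ge1$,
$$\|\theta^n_t-\theta^*(Y)\|\le\delta\|\theta^*(Y)\|+\eta_t\|X_1-X_0\|,$$
where $\eta_t\to0$ may depend on $W$, $y$, and $A_1,\dots,A_N$.
- **(P2) Stability.** If $X_1=X_0$, then the Jacobian of the network update at $X_0$ has spectral radius at most one.

No rate is required in (P1), and convergence may slow down arbitrarily as $N$ grows. Property (P2) excludes only exponential growth of small perturbations. What matters is that the same $(f,c)$ serves all networks.

## 4 Memory analysis of decentralized TD tracking

The lower bound comes from rings populated by two models, $y_+$ and $y_-$, that have the same rest state. Such a ring is described by a word $w=w_1\cdots w_N$ over $\{+,-\}$. Its *imbalance* $\xi_w\in[-1,1]$ is the mean of these signs. Its mean TD matrix is $A(\xi_w)$, where
$$A(\xi)=\tfrac{1+\xi}2A_++\tfrac{1-\xi}2A_- .$$
Consider a linear system on this ring, with states in $\mathbb R^m$ and input $\beta\in\mathbb R^d$:
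$$x^n_{t+1}=F_{w_n}x^n_t+G_{w_n}x^{n+1}_t+E_{w_n}\beta .\tag{2}$$
Let $J_w$ be its state matrix. Let $H_w(s)$ be its transfer function from $\beta$ to $Cx^1\in\mathbb R^d$, evaluated at $e^s$.

**Lemma 1** (Linearization). *Let a tracker be size-free with bias $\delta$ on $\mathcal U_\varepsilon$ over directed rings. Suppose that $x^\circ(y_+)=x^\circ(y_-)$, and that either $\delta=0$ or $b_+=b_-=0$. Then there are matrices $F_\pm,G_\pm,E_\pm,C$ such that, for every word $w$, the function $H_w$ is holomorphic at $0$ and*
$$\rho(J_w)\le1,\qquad\|H_w(0)A(\xi_w)+I\|\le\delta .$$

**Lemma 2** (Real poles). *Suppose that in (2), for every word $w$, one has $\rho(J_w)\le1$ and $H_w$ is holomorphic at $0$. Suppose also that $\sup_w\|H_w(0)\|<\infty$. Then there are a rational $d\times d$ matrix $H(\xi)$ and a polynomial $h$ of degree at most $m$ such that:*

1. *all zeros of $h$ are real and lie outside $(-1,1)$;*
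2. *every minor of $H$ is a polynomial of degree at most $m$ divided by $h$;*
3. *for each rational $\xi\in(-1,1)$, there is a sequence of words with $\xi_w\to\xi$ and $H_w(0)\to H(\xi)$.*

**Lemma 3** (Approximation). *Let $H$ have properties 1 and 2. Let $K$ be real and skew-symmetric, with eigenvalue $i\varepsilon$ of multiplicity at least $r\ge1$. If $\|H(\xi)A_0(I+\xi K)+I\|\le\delta$ on $(-1,1)$, then $\delta\ge(\varepsilon/3)^{1+m/r}$.*

**Lemma 4** (Indistinguishable models). *Let $1\le r\le d/2$ and $m<\binom{d-2r+2}{2}$. For every continuous $x^\circ:\mathcal U_\varepsilon\to\mathbb R^m$, there is a $K$ as in Lemma 3 with $\|K\|=\varepsilon$ and*
$$x^\circ(A_0(I+K),0)=x^\circ(A_0(I-K),0).$$

These lemmas are proved in Appendices D–G.

### 4.1 Noiseless data

**Theorem 1.** *Let $d\ge2$. If a tracker with memory $m$ is size-free with bias $\delta$ on $\mathcal U_\varepsilon$ over directed rings, then $m\ge d$, and:*

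1. *if $\delta=0$, then $m\ge d(d+1)/2$;*
2. *if $m<(d^2-1)/8$, then $\delta\ge(\varepsilon/3)^{1+4m/d}$.*

**Theorem 2.** *With $\alpha=1/2$, Algorithm 1 is size-free on $\mathcal U_\varepsilon$ over all networks. Its bias is $\varepsilon^k$ with the cascade rule and $0$ with the model rule.*

*Consequently, let $d\ge2$ and $k=\lceil\log\delta/\log\varepsilon\rceil$, with $k=\infty$ for $\delta=0$. The least memory $m^*$ of a size-free tracker with bias $\delta$, over directed rings or over all networks, satisfies*
$$\tfrac1{14}\,d\min\{d,k\}\ \le\ m^*\ \le\ 3\,d\min\{d,k\}.\tag{3}$$

The proofs are in Appendices A and B. The next result shows that the obstruction needs asymmetric links, irreversible chains, and unequal matrices together.

**Proposition 1.** *Suppose that all models satisfy $A+A^\top\preceq-2\mu I$, and let $0<\alpha<\mu$. The solve rule, which has memory $2d$, is size-free with bias $0$ over all symmetric networks. It is so over all networks if every $A$ is symmetric. If instead every $A$ equals $A_0$, the cascade rule with $k=1$ and $\alpha=1/2$ is size-free with bias $0$ over all networks.*

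**Remark 1.** The proof of part 1 shows that $x^\circ$ must be injective on the models $(A_0(I+K),b)$ with $K$ skew-symmetric. The agents must therefore learn the skew part of the model as well as the value function. Any method whose rest state is determined by $\theta^*$ fails to be exact and size-free, *whatever its memory*. This covers the method of [18], which rests at $(\theta^*,0,0)$, and any variant whose additional variables vanish at rest.

**Remark 2.** The same proof applies when $K$ ranges over a subspace of skew-symmetric matrices. Take $A_0=-I$ and $K=\left[\begin{smallmatrix}0&M\\-M^\top&0\end{smallmatrix}\right]$ with $M\in\mathbb R^{d_1\times d_2}$. It follows that exact size-free solution of strongly convex–strongly concave quadratic saddle-point problems needs memory at least $d_1d_2+d_1+d_2$.

### 4.2 Markovian data

With quadratic memory, the type of guarantee sought in [18] holds on every network. Regard models as Euclidean vectors. Let $\mathcal U$ be a compact convex class of models with invertible $A$ and norm at most $R$. Let $c$ be $\ell$-Lipschitz and equal to $-A^{-1}b$ on $\mathcal U$.

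**Assumption 1.** *The transitions $(\zeta^1_t,\dots,\zeta^N_t)_{t\in\mathbb Z}$ form a stationary process with history $\mathcal F_t$. For some $\sigma$ and $\rho_0<1$, the samples $y(\zeta)=(A(\zeta),b(\zeta))$ satisfy $\|\mathbb E[y(\zeta^n_{t+i})\mid\mathcal F_t]-y_n\|\le\sigma\rho_0^{\,i}$ for all $n$ and $i\ge0$.*

This holds in steady state for a shared ergodic chain and for independent ergodic chains. In the model rule, replace $y_n$ by the running average
$$\hat y^n_{t+1}=(1-\alpha)\hat y^n_t+\alpha\, y(\zeta^n_{t+1}),$$
and start from $\hat y_0=z_0=u_0=0$. Let $\lambda>0$ be the smaller of $1$ and the second smallest eigenvalue of $(L+L^\top)/2$.

**Theorem 3.** *Under Assumption 1, for every network, every $Y\in\mathcal U^N$, and every $0<\alpha\le1/2$,*
$$\frac1N\sum_n\mathbb E\|\theta^n_t-\theta^*(Y)\|^2\le18\ell^2R^2\Big(1-\frac{\alpha\lambda}2\Big)^{2t}+\frac{12\ell^2\sigma^2}{(1-\rho_0)^2}\,\alpha .$$

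The proof is in Appendix C. The network enters only through the rate of the transient.

## 5 A numerical example

Take three states on a cycle, with $\phi(s)=(\cos\frac{2\pi s}3,\sin\frac{2\pi s}3)$ and $\gamma=0.8$. In environment $\pm$, the chain stays put with probability $1/3$ and otherwise moves to $s\pm1$. Then $A_\pm=-\frac12(I\pm K)$, where $K$ is $\varepsilon=\gamma/\sqrt3\approx0.462$ times a quarter turn.

By Proposition 1, the solve rule converges on every symmetric network when $\alpha<1/2$. On a directed ring of agents of one type, its Jacobian has the eigenvalue
$$1-2\alpha\,\frac{1-e^{2\pi i/N}}{1+i\varepsilon}.$$
Its real part exceeds one when $\pi/N<\arctan\varepsilon$. Thus eight agents make this rule unstable for every stepsize.

No redesign with the same rest states is exact once both types are present. With a common $b$ and imbalance $\xi$, the solution is $2(I+\xi K)^{-1}b$, which has poles at $\xi=\pm i/\varepsilon$. Suppose a size-free tracker rests in the same state in both environments when rewards vanish. By Lemmas 1–3, its bias is at least $(0.15)^{m+1}$.

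## 6 Closing discussion

On directed networks of unrestricted size, the accuracy of a TD tracker is governed by its memory. Each additional stored vector gains a bounded number of powers of the heterogeneity. This continues until the memory reaches the order used by least-squares TD, where exact tracking becomes possible.

The lower bound concerns differentiable time-invariant rules. It does not cover vanishing stepsizes or tuning to a known network size, and it does not say at which size a given tracker fails. Estimating that size is a natural next question.

## Broader impact

This work is theoretical. It cautions that a learning rule validated on a small network may become unstable when agents are added. It also shows that exact tracking forces the agents' states to carry information about their dynamics beyond the value function, which may matter when those dynamics are private.

# Supplementary Material

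## A Proof of Theorem 1

Applying (P1) to identical agents gives
$$\|c(x^\circ(y))+A^{-1}b\|\le\delta\|A^{-1}b\|.\tag{4}$$
If $m<d$, the Borsuk–Ulam theorem gives $b\neq0$ with $x^\circ(A_0,b)=x^\circ(A_0,-b)$. Then (4) forces $\delta\ge1$. Hence $m\ge d$.

Now let $y_\pm$ be any pair as in Lemma 1. The matrices $A(\xi)^{-1}$ are bounded on $[-1,1]$, so the matrices $H_w(0)$ are bounded and Lemma 2 applies. Passing to the limit, and using continuity in $\xi$, yields
$$\|H(\xi)A(\xi)+I\|\le\delta,\qquad-1<\xi<1.\tag{5}$$

*Part 1.* Suppose that $y_\pm=(A_0(I+K_\pm),b_\pm)$, with $K_\pm$ skew-symmetric, have the same rest state. By (5), $H(\xi)A(\xi)=-I$ identically. Since $H$ has only real poles, $A(\xi)$ is invertible for nonreal $\xi$.

Write $A(\xi)=A_0(I+K(\xi))$. For real $\xi$, skew-symmetry gives
$$\det(I+K(\xi))\ge1+\|K(\xi)\|^2 .$$
This polynomial therefore has no complex zeros and is constant. So the affine function $K(\xi)$ is bounded on $\mathbb R$, and $K_+=K_-$. By (4), also $b_+=b_-$.

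Thus $x^\circ$ is continuous and injective on an open subset of a space of dimension $d(d-1)/2+d$. Invariance of domain gives $m\ge d(d+1)/2$.

*Part 2.* Let $r=\lceil d/4\rceil$. Then $r\le d/2$ and $d-2r+2\ge(d+1)/2$, so
$$\binom{d-2r+2}2\ge\frac{d^2-1}8>m .$$
Lemma 4 supplies a pair with $b_\pm=0$ and $A(\xi)=A_0(I+\xi K)$. By (5) and Lemma 3, $\delta\ge(\varepsilon/3)^{1+m/r}\ge(\varepsilon/3)^{1+4m/d}$. ∎

## B Proofs of Theorem 2 and Proposition 1

Each rule is an affine update that preserves $\sum_nu^n$. Let $J$ be its linear part, and let $\mathcal V=\{\sum_nu^n=0\}$. Then $J$ acts as the identity on the quotient by $\mathcal V$. As rest states we take those with $u=0$, which are continuous in $y$.

If $\rho(J|_{\mathcal V})<1$, then (P2) holds, and within $\mathcal V$,
$$X_t-X_\infty=J^t(I-J)^{-1}(X_0-X_1).$$
At the limit $Lz=0$, so all $z^n$ agree. Since $c$ is Lipschitz, it remains to bound $\rho(J|_{\mathcal V})$ and identify this common value.

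*Cascade and model rules.* The matrix $J$ is block triangular in the stages, the model rule having one stage. Each diagonal block is $(z,u)\mapsto(u-\frac12Lz,\ u-\frac12Lz)$. On $\mathcal V$, its nonzero eigenvalues are eigenvalues of $(I+W)/2$ on $\mathbf 1^\perp$. These lie in the open unit disc.

Average the fixed-point equations over the agents, and denote the mean model by $(\bar A,\bar b)$. The model rule gives $z=(\bar A,\bar b)$. The cascade rule gives
$$z^i-\theta^*=(I-A_0^{-1}\bar A)(z^{i-1}-\theta^*),\qquad z^0=0,$$
so that $\|z^k-\theta^*\|\le\varepsilon^k\|\theta^*\|$. If $\bar A=A_0$, one stage is exact.

*The bounds (3).* The upper bound follows because $2d(d+1)\le3d^2$. For the lower bound, either $m\ge(d^2-1)/8\ge d^2/14$, or part 2 of Theorem 1 applies. In the latter case, $\log(3/\varepsilon)\le2.6\log(1/\varepsilon)$ and $m\ge d$ give
$$k\le1+2.6(1+4m/d)\le14m/d .$$

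*Solve rule.* Let $B=-\mathrm{diag}(A_1,\dots,A_N)$. The nonzero eigenvalues of $J|_{\mathcal V}$ are those of the map $u\mapsto u'=u-\alpha Lz$, with $z=B^{-1}u$, on $\{\sum_nu^n=0\}$. Since $\|W\|\le1$, we have $\|L\|\le2$ and
$$\|Lz\|^2\le2\langle z,Lz\rangle .\tag{6}$$
If $W$ is symmetric, the pseudoinverse $L^\dagger$ satisfies
$$\langle u',L^\dagger u'\rangle-\langle u,L^\dagger u\rangle=-2\alpha\langle Bz,z\rangle+\alpha^2\langle z,Lz\rangle\le-2\alpha(\mu-\alpha)\|z\|^2 .$$
If $B$ is symmetric, then (6) gives
$$\langle u',B^{-1}u'\rangle-\langle u,B^{-1}u\rangle\le-2\alpha(1-\alpha/\mu)\langle z,Lz\rangle .$$
The last term vanishes only if all $z^n$ agree, and then $\sum_nu^n=0$ forces $z=0$. In both cases the map is a strict contraction in a suitable norm. At the limit, $\sum_n(A_nz+b_n)=-\sum_nu^n=0$. ∎

## C Proof of Theorem 3

Let $Q=I-\alpha L$. By (6) and $\alpha\le1/2$,
$$\|Qv\|^2\le\|v\|^2-\alpha\langle v,Lv\rangle\le\|v\|^2-\tfrac\alpha2\|Lv\|^2 .$$
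Thus $Q$ has norm at most $q=1-\alpha\lambda/2$ on $\mathbf 1^\perp$. Telescoping also gives $\sum_{k\ge0}\|\alpha LQ^kv\|^2\le2\alpha\|v\|^2$.

The recursion is linear in the samples, with
$$z_t=\hat y_t+u_t,\qquad u_{t+1}=Qu_t-\alpha L\hat y_t,\qquad z_{t+1}=Qz_t+\hat y_{t+1}-\hat y_t .$$
Write the stacked samples as $Y+e_t$, and put $a_k=\alpha(1-\alpha)^k$.

The response of $z_t$ to $Y$ is $\sum_{k<t}a_kQ^{t-1-k}Y$. Its distance from the stack of $N$ copies of the mean model is at most
$$\Big[(1-\alpha)^t+\sum_{k<t}a_kq^{t-1-k}\Big]\|Y\|\le3q^tR\sqrt N,$$
because $q-(1-\alpha)\ge\alpha/2$.

The response to the noise is $\sum_{k<t}M_ke_{t-k}$, where $M_k=a_kI-\sum_{i+l=k-1}a_l\,\alpha LQ^i$. Since $\sum a_k=1$ and $\sum a_k^2\le\alpha$, Young's convolution inequality gives
$$\sum_k\|M_kv\|^2\le(1+\sqrt2)^2\alpha\|v\|^2\le6\alpha\|v\|^2 .$$

Decompose $e_t=\sum_{i\ge0}e_{t,i}$, where $e_{t,i}=\mathbb E[e_t|\mathcal F_{t-i}]-\mathbb E[e_t|\mathcal F_{t-i-1}]$. For fixed $i$, these are identically distributed martingale differences with second moment at most $N\sigma^2\rho_0^{2i}$. Their contribution to the response has $L^2$ norm at most $\sqrt{6\alpha N}\,\sigma\rho_0^{\,i}$.

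Summing over $i$, and using $(a+b)^2\le2a^2+2b^2$ and the Lipschitz bound on $c$, proves the theorem. ∎

## D Proof of Lemma 1

Give agent $n$ the model $(A_{w_n},b_{w_n}+\beta)$, and start all agents at the common rest state. For $\beta=0$, this configuration is a fixed point. Let $F_\pm,G_\pm,E_\pm,C$ be the partial derivatives of $f$ and $c$ there. They do not depend on $w$, and (P2) gives $\rho(J_w)\le1$.

By the chain rule, $Z_t=\partial\theta^1_t/\partial\beta$ at $\beta=0$ is the step response of (2). The change in $\theta^*$ caused by $\beta$ is $-A(\xi_w)^{-1}\beta$. Under either hypothesis of the lemma, the right side of (P1) is at most
$$\delta\|A(\xi_w)^{-1}\beta\|+\eta_t\,\mathcal O(\|\beta\|).$$
Letting $\beta\to0$ along each direction gives $\limsup_t\|Z_tA(\xi_w)+I\|\le\delta$.

For $s>0$, we have $H_w(s)=(1-e^{-s})\sum_{t\ge0}e^{-st}Z_t$. Hence $\limsup_{s\downarrow0}\|H_w(s)A(\xi_w)+I\|\le\delta$. Being meromorphic, $H_w$ has no pole at $0$, and the claim follows. ∎

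## E Proof of Lemma 2

For $\sigma\in\{+,-\}$, define
$$T_\sigma(s)=(e^sI-F_\sigma)^{-1}G_\sigma,\qquad S_\sigma(s)=(e^sI-F_\sigma)^{-1}E_\sigma,\qquad\hat T_\sigma=\begin{bmatrix}T_\sigma&S_\sigma\\0&I\end{bmatrix}.$$
Let $T_w$ and $S_w$ be the upper blocks of $\hat T_w=\hat T_{w_1}\cdots\hat T_{w_N}$. Going once around the ring gives
$$H_w=C(I-T_w)^{-1}S_w .$$
Put $D_w=\det(I-T_w)$. We will use the elementary fact that finitely many complex numbers with bounded power sums all lie in the closed unit disc.

### Step 1. Stability bounds the loop gain

We claim that
$$\rho(T_w(s))\le e^{-N\operatorname{Re}s}\qquad\text{for }\operatorname{Re}s>0.\tag{7}$$

Let $J_w(\omega)$ be $J_w$ with the link closing the ring multiplied by $\omega$. If $\omega^k=1$, its eigenvectors extend to eigenvectors of $J_{w^k}$ through $x^{n+N}=\omega x^n$. By continuity, $\rho(J_w(\omega))\le1$ for all $|\omega|=1$. The maximum principle for the traces of powers extends this to $|\omega|\le1$. Taking $\omega=0$ gives $\rho(F_\sigma)\le1$.

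For $z=e^s$ with $|z|>1$, and for $|\omega|\le1$, we now have
$$0\ne\det(zI-J_w(\omega))=\det(I-\omega T_w)\prod_n\det(zI-F_{w_n}).$$
Hence $\rho(T_w)<1$. Each function $\operatorname{tr}(z^NT_w)^r$ is holomorphic on $|z|>1$, including infinity, and has modulus at most $m|z|^{Nr}$. By the maximum principle it is bounded by $m$. This proves (7).

In particular, the characteristic polynomials of $T_w$, of $\hat T_w$, and of their exterior powers have coefficients that are holomorphic at $s=0$. Indeed, these coefficients are meromorphic and are bounded for $\operatorname{Re}s>0$.

### Step 2. A prefix fixes the order of vanishing

Let $\tau(w)=\lim_{s\to0}\operatorname{tr}T_w(s)$, including the empty word $\emptyset$. The array $[\tau(ww')]$ is bounded and has rank at most $m^2$, as a limit of such arrays. So the functions $w\mapsto\tau(ww')$ span a finite-dimensional complex space. On it, the operators $(R_v\varphi)(w)=\varphi(wv)$ are contractions in the supremum norm, and $R_{vv'}=R_vR_{v'}$.

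Let $\mathcal S$ be the compact semigroup obtained by closing $\{R_w:w\ne\emptyset\}$. For $M\in\mathcal S$, let $\chi_M$ be the monic polynomial of degree $m$ whose roots have power sums $(M^r\tau)(\emptyset)$ for $r=1,\dots,m$. Then $\chi_{R_w}$ is the limit of the characteristic polynomial of $T_w(s)$ as $s\to0$. By continuity:

- the roots of $\chi_M$ lie in the closed unit disc;
- the roots of $\chi_{M^r}$ are their $r$th powers;
- $\chi_{MM'}=\chi_{M'M}$.

Let $j(M)$ be the multiplicity of the root $1$ of $\chi_M$. It is upper semicontinuous in $M$.

Let $\Pi(M)$ be the spectral projection of $M$ for its eigenvalues of modulus one. Choose $n\to\infty$ along a sequence on which the $n$th powers of these eigenvalues, and of the unimodular roots of $\chi_M$, tend to $1$. Since $M$ is a contraction, $M^n\to\Pi(M)$. It follows that $\Pi(M)\in\mathcal S$, that $M$ is isometric on the range of $\Pi(M)$, and that
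$$j(M\Pi(M))=j(M).$$

Let $\nu$ be the least rank in $\mathcal S$. Among elements of rank $\nu$, choose $M_0$ minimizing $j(\cdot)$. Write $j=j(M_0)\le m$ and $P=\Pi(R_+)\Pi(R_-)$. We claim that some word $v$ satisfies
$$j(R_vP)\le j,\qquad j(R_{w(p,q)})\ge j\quad\text{for all }p,q\ge0,\tag{8}$$
where $w(p,q)$ is $v$ followed by $p$ plus signs and then $q$ minus signs.

Put $\Pi_0=\Pi(M_0)$. Minimality of $\nu$ gives $\operatorname{rank}\Pi_0=\nu$ and $M_0=\Pi_0M_0=M_0\Pi_0$. Let $M_1=\Pi_0P\Pi_0$. The idempotent $\Pi(M_1)=\Pi_0\Pi(M_1)\Pi_0$ has rank at least $\nu$, so it equals $\Pi_0$. Thus $M_0M_1^n\to M_0$ along a subsequence, and $j(M_0M_1^n)\le j$ for some $n\ge2$.

The element $M_2=M_0M_1^{n-1}$ has rank $\nu$, and cyclic invariance gives $\chi_{M_2P}=\chi_{M_0M_1^n}$. Choose $v$ with $R_v$ so close to $M_2$ that $j(R_vP)\le j$ and $\|R_v-M_2\|<1$.

For $w=w(p,q)$, the operator $R_w$ is at distance less than one from $M_2R_+^pR_-^q$, which has rank $\nu$. The kernel of the latter therefore meets the range of $\Pi(R_w)$ only at zero. So $R_w\Pi(R_w)$ has rank $\nu$, and $j(R_w)=j(R_w\Pi(R_w))\ge j$. This proves (8).

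Next, consider an eigenvalue of $T_w(s)$ that tends to $1$. By (7) it is nonconstant, so it has a Puiseux expansion $1+as^\kappa+\cdots$ with $a\ne0$ and rational $\kappa>0$. Applying (7) to all its branches gives
$$\operatorname{Re}\big(ae^{i\kappa(\vartheta+2\pi l)}\big)\le0\qquad(|\vartheta|<\pi/2,\ l\in\mathbb Z).$$
If $\kappa$ were not an integer, these numbers would average to zero over $l$. They would then all vanish, which is impossible. Hence $\kappa\ge1$, and (8) yields, for each $p,q$,
$$D_{w(p,q)}(s)=\mathcal O(s^j).\tag{9}$$

### Step 3. Dependence on the block lengths

Every minor of $\hat T_{w(p,q)}$ is an entry of $\Lambda^l\hat T_v(\Lambda^l\hat T_+)^p(\Lambda^l\hat T_-)^q$, where $\Lambda^l$ denotes an exterior power. By Cayley–Hamilton, it satisfies monic linear recurrences in $p$ and in $q$, with coefficients holomorphic at $s=0$. Its pole order at $0$ is therefore bounded uniformly in $p,q$.

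By induction on the order, each Laurent coefficient is annihilated by powers of the two recurrences evaluated at $s=0$. For large $p,q$, it is thus a finite sum
$$\sum_{\omega,\omega'}\omega^p\omega'^{\,q}P_{\omega,\omega'}(p,q),\tag{10}$$
where the $P_{\omega,\omega'}$ are polynomials, and $\omega,\omega'$ lie in a fixed finite subset $\Omega$ of the closed unit disc.

Each term of (10) is a linear combination of forward translates of the whole sum. So if the sum is $\mathcal O((p+q)^k)$, then $\deg P_{\omega,\omega'}\le k$ whenever $|\omega|=|\omega'|=1$.

Choose $n_i\to\infty$ such that $R_\pm^{n_i}\to\Pi(R_\pm)$ and $\omega^{n_i}\to1$ for all unimodular $\omega\in\Omega$. We obtain the following.

> $(\ast)$ If $\varphi(p,q)$ has the form (10) and is $\mathcal O((p+q)^k)$, then for all positive integers $p,q$, the sequence $n_i^{-k}\varphi(pn_i,qn_i)$ converges. The limit is a homogeneous polynomial of degree $k$ in $(p,q)$, possibly zero.

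### Step 4. The limit of long rings

Let $a_l(s;p,q)=\operatorname{tr}\Lambda^lT_{w(p,q)}(s)$ and $N=|v|+p+q$. Choose $s_0>0$ such that $T_\pm$ has no pole in $0<|s|\le s_0$. Then $a_l$ is holomorphic on $|s|\le s_0$. It is bounded by $2^m$ where $\operatorname{Re}s\ge0$, and by $2^mC_1^N$ on $|s|=s_0$, for some constant $C_1\ge1$.

In the left half-disc, the harmonic measure of the arc vanishes on the diameter, so by reflection it is $\mathcal O(|s|)$. The two-constants theorem [10] gives a constant $\Gamma>0$, independent of $p,q$, with
$$|a_l(s;p,q)|\le2^me^{\Gamma N|s|},\qquad|s|\le s_0.\tag{11}$$

By Cauchy's estimate, the $k$th Taylor coefficient of $a_l$ is at most $2^m(e\Gamma N/k)^k$ in modulus for large $N$ (at most $2^m$ for $k=0$). By $(\ast)$, it has a rescaled limit $Q_{l,k}$, homogeneous of degree $k$, with
$$|Q_{l,k}(p,q)|\le2^m\big(e\Gamma(p+q)/k\big)^k\qquad(p,q\ge0).$$
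A polynomial of degree at most $k$ that is bounded by $1$ on $[0,1]$ has coefficients whose absolute sum is at most $C_2^k$, for a universal $C_2$. Applying this to $Q_{l,k}(t,1-t)$ shows that $g_l=\sum_kQ_{l,k}$ is entire on $\mathbb C^2$. By (11) and the convergence of Taylor coefficients,
$$a_l(s/n_i;\,pn_i,qn_i)\to g_l(sp,sq)\tag{12}$$
for all $s\in\mathbb C$ and all positive integers $p,q$.

For fixed $s\neq0$, the array $[a_l(s;p+p',q+q')]$, with rows $(p,q)$ and columns $(p',q')$, has rank at most $4^m$. This follows from cyclicity of the trace. By (12) with $s=1,\frac12,\frac13,\dots$, the same rank bound holds for $[g_l(p+p',q+q')]$ at positive rational arguments. By analyticity it holds everywhere.

The translates of $g_l$ thus span a finite-dimensional space, which is invariant under both partial derivatives. Decomposing this space into joint generalized eigenspaces shows that $g_l$ is a finite sum of polynomials times exponentials $e^{-ap-a'q}$.

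### Step 5. The limit has no zeros in the product of half-planes

Let $\lambda_1(p,q),\dots,\lambda_m(p,q)$ be the roots of $\sum_{l=0}^m(-1)^lg_l(p,q)\lambda^{m-l}$. By (7), (12), and continuity,
$$|\lambda_k(sp,sq)|\le e^{-(p+q)\operatorname{Re}s}\qquad(p,q\ge0,\ \operatorname{Re}s\ge0).\tag{13}$$
In (13) the two arguments have the same phase. We now remove this restriction.

By Newton's identities, for each $r\ge1$,
$$\pi_r(p,q):=e^{r(p+q)}\sum_k\lambda_k(p,q)^r=\sum_{a,a'}P_{a,a'}(p,q)\,e^{-ap-a'q}$$
is a finite sum with nonzero polynomial coefficients and distinct pairs $(a,a')$. By (13), it is bounded by $m$ on $s\cdot[0,\infty)^2$ for $s\in\{i,-i,1\}$. As in Step 3, each term is a combination of forward translates, and so is bounded on each of these three sets.

The cases $s=\pm i$ force $a,a'$ to be real and $P_{a,a'}$ to be constant. The case $s=1$ then forces $a,a'\ge0$.

There are arbitrarily large $t$ for which all the numbers $e^{-i(a+a')t}$ are arbitrarily close to $1$. Hence, for any real $p,q$, the value $\pi_r(ip,iq)$ is a limit of values $\pi_r(i(p+t),i(q+t))$ with $t\to\infty$. So $|\pi_r|\le m$ on all of $i\mathbb R^2$.

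Because $a,a'\ge0$, the function $\pi_r$ is bounded on
$$\mathcal H=\{\operatorname{Re}p>0,\ \operatorname{Re}q>0\}.$$
The maximum principle for a half-plane, applied in each variable, gives $|\pi_r|\le m$ on $\mathcal H$. As this holds for all $r$,
$$|\lambda_k(p,q)|\le e^{-\operatorname{Re}(p+q)}<1\qquad\text{on }\mathcal H.\tag{14}$$
Therefore $g=\sum_l(-1)^lg_l=\prod_k(1-\lambda_k)$ has no zeros on $\mathcal H$.

By (9), $g$ has no homogeneous terms of degree below $j$. Call its term of degree $j$ $Q$. At $(0,0)$, the $\lambda_k$ are the roots of $\chi_{R_vP}$, and at most $j$ of these equal $1$ by (8). With (14), this gives $|g(t,t)|\ge\mathrm{const}\cdot t^j$ for small $t>0$, with a positive constant. Thus $Q\ne0$.

Finally, $t^{-j}g(tp,tq)\to Q(p,q)$ locally uniformly as $t\downarrow0$. By Hurwitz's theorem, **$Q$ has no zeros on $\mathcal H$**. This last passage is standard in the theory of the half-plane property [3].

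### Step 6. Conclusion

Fix a minor $\Delta_w$ of $H_w$, with row set $\mathcal I$ and column set $\mathcal J$. By the Schur complement formula,
$$D_w\Delta_w=\det\begin{bmatrix}I-T_w&(S_w)_{\cdot,\mathcal J}\\-C_{\mathcal I,\cdot}&0\end{bmatrix}.$$
The right side is a linear combination of minors of $\hat T_w$, including the empty minor, with coefficients independent of $w$. For $w=w(p,q)$, its coefficient of $s^j$ thus has the form (10).

By (9), that coefficient is $\Delta_w(0)$ times the coefficient of $s^j$ in $D_w$. It is $\mathcal O(N^j)$ by Step 4 and the boundedness of $H_w(0)$. By $(\ast)$, there is a homogeneous polynomial $Q_\Delta$ of degree $j$ with
$$\Delta_{w(pn_i,qn_i)}(0)\to Q_\Delta(p,q)/Q(p,q).$$
Along these words, the imbalance tends to $\xi=(p-q)/(p+q)$.

Set $h(\xi)=Q(1+\xi,1-\xi)$, and define $H$ entrywise by these limits. Each minor of $H$ equals $Q_\Delta(1+\xi,1-\xi)/h(\xi)$ at rational points of $(-1,1)$, and hence identically. All degrees are at most $j\le m$.

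If $\xi$ is nonreal or lies in $(-1,1)$, then a common rotation puts both $1+\xi$ and $1-\xi$ in the open right half-plane. Homogeneity and Step 5 give $h(\xi)\ne0$. ∎

## F Proof of Lemma 3

The argument is of Bernstein–Walsh type [10]. Let $V\in\mathbb C^{d\times r}$ have orthonormal columns with $KV=i\varepsilon V$, and set
$$\Delta(\xi)=\det\big(V^*[H(\xi)A_0(I+\xi K)+I]V\big)=\det\big(I+(1+i\varepsilon\xi)V^*H(\xi)A_0V\big).$$
Then $|\Delta|\le\delta^r$ on $(-1,1)$, while $\Delta(i/\varepsilon)=1$.

By the Cauchy–Binet formula, $h\Delta$ is a polynomial of degree at most $m+r$. So $\Delta$ has at most $m+r$ poles on the Riemann sphere, counted with multiplicity. They are real or infinite, and none lies in $[-1,1]$.

The map $\xi=(\omega+1/\omega)/2$ takes the unit disc conformally onto the complement of $[-1,1]$. The poles correspond to real points $\omega_l$. The point $i/\varepsilon$ corresponds to $\omega_0=-i\kappa$, where
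$$\kappa=\frac{\varepsilon}{1+\sqrt{1+\varepsilon^2}}\ge\frac\varepsilon3 .$$
Multiply $\Delta$ by the Blaschke factors $(\omega-\omega_l)/(1-\omega_l\omega)$. The product is holomorphic in the disc and bounded by $\delta^r$ on its boundary. At $\omega_0$, each factor has squared modulus
$$\frac{\kappa^2+\omega_l^2}{1+\kappa^2\omega_l^2}\ge\kappa^2 .$$
The maximum principle gives $\kappa^{m+r}\le\delta^r$. ∎

## G Proof of Lemma 4

Among real skew-symmetric matrices, those of rank at most $2r-2$ form an algebraic cone of codimension $n=\binom{d-2r+2}2$. A generic subspace of dimension $n$ meets this cone only at zero.

Let $M$ range over the unit sphere of such a subspace. The Hermitian matrix $iM$ has a symmetric spectrum and rank at least $2r$. Its $r$th largest eigenvalue $s(M)$ is therefore positive, continuous, and even in $M$. With $\psi(t)=\max\{-1,\min\{1,t\}\}$, define
$$K(M)=-i\varepsilon\,\psi\big(iM/s(M)\big).$$
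Since $\psi$ is odd, $K(M)$ is real and skew-symmetric. It is continuous and odd in $M$. It has norm $\varepsilon$, and $i\varepsilon$ is an eigenvalue of multiplicity at least $r$.

Because $m\le n-1$, the Borsuk–Ulam theorem applied to $M\mapsto x^\circ(A_0(I+K(M)),0)$ gives the required pair. ∎
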